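# Boundary control of a pinned harmonic chain by a nonnegative force: the controllability threshold and time–accuracy bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semi-infinite chain of unit masses and unit springs, with the $n$-th mass tied to its rest position by a spring of stiffness $V_n$. The sequence $(V_n)$ is bounded and nonnegative, and otherwise arbitrary. We prove that a nonnegative force on the first mass makes the chain approximately controllable in the energy space, with unrestricted control time, if and only if $\sum V_n=\infty$.

We also bound the least error $d(\tau)$ with which such a force can cancel a unit kick in time $\tau\ge1$:
$$\tfrac13\exp\Big(-\frac\pi4\sum_{n\le C\tau}V_n\Big)\le d(\tau)\le C\exp\Big(-c\sum_{n\le c\tau}V_n\Big).$$
Here $c,C>0$ depend only on an upper bound for $V$. The constant $\pi/4$ is optimal, since $d(\tau)=\tau^{-\pi Z/4+o(1)}$ when $V_n=Z/n$. All these chains satisfy Brammer's conditions and all fail El Gantouh's real-frequency test, so neither criterion detects the threshold.

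## 1. Introduction

We study the following system on an infinite path, with one input at the starting node:
$$
\begin{cases}\ddot z_n=z_{n+1}-2z_n+z_{n-1}-V_nz_n,& n\ge1,\ t>0,\\ z_0(t)-z_1(t)=u(t),& t>0.\end{cases}\tag{1.1}
$$
Throughout, $0\le V_n\le M$ for a fixed $M\ge1$. The boundary condition means that the force $u$ acts on the first mass. We use the following facts and terms.

1. The uncontrolled system conserves energy.
2. With controls of both signs, (1.1) is approximately controllable in every positive time.
3. The system is *approximately controllable with respect to positive controls* if the states reached from rest with $u\ge0$, at arbitrary finite times, are dense in the energy space.
4. Give the first mass unit velocity and afterwards push it only in the same direction. We write $d(\tau)$ for the infimum of the energy norm at time $\tau$.

In finite dimensions, controllability by one nonnegative input is equivalent to the Kalman condition together with the absence of real eigenvalues. This is due to Saperstone and Yorke [11] and Brammer [2]. Son [13] extended this kind of criterion to infinite dimensions under spectral decomposition hypotheses. Positive reachability sets of boundary systems are described in [4], and a duality approach to conic constraints is developed in [10]. For the heat equation, positivity forces a minimal control time [8].

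El Gantouh [3, Theorem 2.1] proposed a criterion with no spectral hypothesis: the transfer vectors at large real frequencies should have a trivial polar cone. That paper treats heat equations on a path controlled at its first node, and suggests hyperbolic systems as a further application. The test is sufficient, but it is not necessary (Section 5.2). We ask what does decide controllability for a hyperbolic path when nothing is assumed about its spectral type, and we answer this for (1.1).

The closest quantitative work we know concerns the Szegő minimum problem without a sign constraint. Borichev, Kononova and Sodin [1] find the order of the logarithm of that minimum for weights with regular deep zeros. Approximation with nonnegative coefficients, for measures on the real line, is studied by Feldman and McGuire [6]. Neither result applies to (1.1), where the coefficients are constrained, the spectrum is imaginary, and the spectral measure need not have a density.

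Our results are the following.

- (i) System (1.1) is approximately controllable with respect to positive controls exactly when $\sum V_n=\infty$ (Theorem 2.1).
- (ii) Up to constants, $\log(1/d(\tau))$ lies between the total pinning of the first $c\tau$ masses and that of the first $C\tau$ masses (Theorem 2.2).
- (iii) For $V_n=Z/n$ we find the exact decay exponent, which shows that the lower bound has the best constant in its exponent (Theorem 2.3).

The lower bound combines a sum rule for Jacobi matrices [7] with an inequality of Obrechkoff type [5]. For the upper bound, we show that a modified Jost polynomial has nonnegative coefficients. It produces an exponentially large positive control that creates only a small state. Slow waves at the edge of the frequency band prevent us from simply cutting this control off, so we first suppress them with a positive filter.

Section 2 states the theorems, Section 3 collects the tools, and Section 4 contains the proofs. Section 5 gives examples and the consequences for frequency-domain tests. Two technical lemmas are proved in the Appendix.

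## 2. Main results

Let $H$ be the bounded self-adjoint operator on real $\ell^2(\{1,2,\dots\})$ with
$$\langle Hz,z\rangle=\sum_{n\ge1}\big((z_{n+1}-z_n)^2+V_nz_n^2\big),$$
and let $(e_n)$ be the standard basis. The energy space $X$ is the completion of the finitely supported pairs $(z,v)$ in the norm $(\langle Hz,z\rangle+\|v\|^2)^{1/2}$. System (1.1) reads
$$\dot x=\mathcal Ax+bu,\qquad \mathcal A(z,v)=(v,-Hz),\qquad b=(0,e_1).$$
With $T(t)=e^{t\mathcal A}$, put
$$\mathcal R_\tau=\Big\{\int_0^\tau T(t)b\,u(t)\,dt:\ 0\le u\in L^2(0,\tau)\Big\},\qquad S(r)=\sum_{1\le n\le r}V_n,$$
$$d(\tau)=\inf_{0\le u\in L^2(0,\tau)}\Big\|T(\tau)b+\int_0^\tau T(\tau-t)b\,u(t)\,dt\Big\|.$$

The first theorem locates the threshold.

**Theorem 2.1.** *Let $0\le V_n\le M$. Then $\bigcup_{\tau>0}\mathcal R_\tau$ is dense in $X$ if and only if $\sum_nV_n=\infty$.*

It follows from the next estimate, which is our main result.

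**Theorem 2.2.** *There are $c,C>0$, depending only on $M$, such that for every sequence with $0\le V_n\le M$ and every $\tau\ge1$,*
$$\tfrac13\,e^{-\frac\pi4S(C\tau)}\le d(\tau)\le C\,e^{-cS(c\tau)}.\tag{2.1}$$

**Theorem 2.3.** *If $V_n=Z/n$ with $Z>0$, then*
$$\lim_{\tau\to\infty}\frac{\log d(\tau)}{\log\tau}=-\frac{\pi Z}4.$$

**Remark 2.1.** Theorems 2.1 and 2.2 require no monotonicity, decay or periodicity of $V$. By Theorem 2.3, the number $\pi/4$ in (2.1) cannot be decreased, even if $1/3$ and $C$ are changed. We do not claim that the other constants are optimal.

## 3. Well-posedness and transfer functions

The operator $\mathcal A$ is skew-adjoint and $\|\mathcal A\|\le\Omega:=\sqrt{4+M}$. Hence (1.1) is well posed and $T$ is an orthogonal group.

Let $\sigma$ be the even probability measure on $[-\Omega,\Omega]$ with $\int f(\xi^2)\,d\sigma=\langle f(H)e_1,e_1\rangle$. Then $\langle T(t)b,b\rangle=\int\cos(\xi t)\,d\sigma$. Since $H$ is injective, $\sigma(\{0\})=0$. Write
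$$\tilde\nu(s)=\int e^{-st}d\nu(t),\qquad \|F\|_\sigma^2=\int|F(i\xi)|^2d\sigma(\xi).$$
Every finite real measure $\nu$ satisfies $\|\int T(\pm t)b\,d\nu(t)\|=\|\tilde\nu\|_\sigma$. Therefore
$$d(\tau)=\operatorname{dist}(-b,\mathcal R_\tau)=\inf_{u\ge0}\|1+\tilde u\|_\sigma.\tag{3.1}$$
Because $t\mapsto T(t)b$ is continuous, the infimum does not change if finite positive measures on $[0,\tau]$ are admitted.

**Lemma 3.1.**

*(a) With signed controls, (1.1) is approximately controllable in every time $\tau>0$. Moreover, $\mathcal A$ has no real eigenvalue.*

*(b) The set $\bigcup_\tau\mathcal R_\tau$ is dense if and only if $d(\tau)\to0$.*

*(c) If $d(\tau)>0$, there is a unit vector $x$ such that $y(t)=\langle T(t)b,x\rangle$ is nonnegative on $[0,\tau]$ and $y(0)=d(\tau)$.*

*Proof.* (a) The vectors $\mathcal A^jb$ span the finitely supported pairs. So if the entire function $\langle T(t)b,x\rangle$ vanishes on an interval, then $x=0$.

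The only possible real eigenvalue is $0$. If $\mathcal Ax=0$, the same function is constant. The constant is zero, because $\sigma(\{0\})=0$ gives $\tau^{-1}\int_0^\tau T(t)b\,dt\to0$.

(b) Necessity follows from (3.1). Conversely, the closure of $\bigcup\mathcal R_\tau$ is a convex cone invariant under $T(t)$ for $t\ge0$. If it contains $-b$, it contains $\pm T(t)b$ for all $t\ge0$, and (a) applies.

(c) Let $x_0$ be the element of least norm in $b+\overline{\mathcal R_\tau}$. Then $\langle x_0,\cdot\rangle\ge0$ on $\mathcal R_\tau$ and $\langle x_0,x_0-b\rangle=0$. Take $x=x_0/\|x_0\|$. ∎

The transfer function of one link of the unpinned chain is
$$\zeta(s)=\Big(\frac{\sqrt{s^2+4}-s}2\Big)^2,\qquad \sqrt{s^2+4}:=\sqrt{s-2i}\,\sqrt{s+2i},$$
with principal roots. It is holomorphic off the two cuts $\pm2i+(-\infty,0]$, and $|\zeta|\le1$ for $\operatorname{Re}s\ge0$. We have
$$\zeta+\zeta^{-1}=2+s^2,\qquad |\zeta^{-1}-\zeta|=|s|\,|s^2+4|^{1/2},\qquad \frac{\zeta'}\zeta=-\frac2{\sqrt{s^2+4}}.\tag{3.2}$$

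Define polynomials $\varphi_n$ in $s^2$ by
$$\varphi_0=\varphi_1=1,\qquad \varphi_{n+1}+\varphi_{n-1}=(2+s^2+V_n)\varphi_n\quad(n\ge1).\tag{3.3}$$
For $n\ge1$, $\zeta^{n-1}\varphi_n$ is a polynomial in $\zeta$ with constant term $1$. The Jost polynomial $f_N$ and its modification $P_N$ are
$$f_N=\zeta^N(\varphi_{N+1}-\zeta\varphi_N)=1-\zeta+\sum_{n=1}^NV_n\zeta^n\varphi_n,\qquad P_N=(1+\zeta)(f_N-1+\zeta).\tag{3.4}$$

**Lemma 3.2.** *Let $N\ge1$ and $S=S(N)>0$.*

*(a) $\|P_N(\zeta(s))/s\|_\sigma\le6$.*

*(b) $P_N=\sum_{m=1}^{2N}p_m\zeta^m$ with $p_m\ge0$. If $mM\le S/2$, then $p_m\ge(S/(2m))^m$.*

*(c) For complex $\zeta\neq0$ and $R=\max(1,|\zeta|)$,*
$$|P_N(\zeta)|\le2S\,R^{2N}\exp\Big(2\min\Big\{\frac S{|\zeta^{-1}-\zeta|},\sqrt{NS}\Big\}\Big).$$

*Proof.* (a) Substituting $s^2=-H$ in (3.3) gives $\varphi_n(-H)e_1=e_n$ for $n\ge1$. Thus $\|\varphi_n\|_\sigma=1$.

For $g=e_{N+1}-e_N$ we have $\langle g,z\rangle^2\le\langle Hz,z\rangle$ for all $z$. Hence $\langle(H+\epsilon)^{-1}g,g\rangle\le1$ for all $\epsilon>0$, which gives $\|(\varphi_{N+1}-\varphi_N)/s\|_\sigma\le1$.

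On the imaginary axis, $|1-\zeta|^2=|s^2\zeta|\le|s|^2$. So $\|f_N/s\|_\sigma\le2$, and (a) follows.

(b) Put $Q_n=(1+\zeta)\zeta^{n-1}\varphi_n$. By (3.4), $P_0=0$, $Q_1=1+\zeta$, and
$$P_n=P_{n-1}+V_n\zeta Q_n,\qquad Q_{n+1}-1=P_n+\zeta^2(Q_n-1).\tag{3.5}$$
By induction, $P_n$ and $Q_n-1$ have nonnegative coefficients and no constant term. Their degrees are at most $2n$ and $2n-1$.

Coefficientwise, $Q_n\ge1+P_{n-1}$, and so $1+P_N\ge\prod_{n\le N}(1+V_n\zeta)$. If $mM\le S/2$, this yields
$$m!\,p_m\ge S(S-M)\cdots(S-(m-1)M)\ge(S/2)^m.$$

(c) Solving (3.5) gives
$$Q_n=1+\zeta^{2n-1}+\sum_{j<n}V_j\,\zeta\big(1+\zeta^2+\dots+\zeta^{2(n-j-1)}\big)Q_j.$$
So $a_n=R^{1-2n}|Q_n|$ satisfies
$$a_n\le2+\sum_{j<n}V_j\min\Big\{n-j,\frac2{|\zeta^{-1}-\zeta|}\Big\}a_j.$$
The discrete Gronwall inequality gives $a_n\le2\exp(2S/|\zeta^{-1}-\zeta|)$ for $n\le N$.

Alternatively, use $n-j\le e^{\beta(n-j)}/\beta$ and apply Gronwall to $a_ne^{-\beta n}$. This gives $a_n\le2e^{\beta N+S/\beta}$, and we take $\beta=\sqrt{S/N}$. Finally, $|P_N|\le SR^{2N}\max_{n\le N}a_n$. ∎

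The first inequality in the next lemma is a half-plane variant of the Obrechkoff-type inequality of Eremenko and Fryntov [5]. We include a proof for completeness.

**Lemma 3.3.** *Let $\rho(\xi)=(2-|\xi|)_+/4$, and let $F=1+\tilde u$ with $0\le u\in L^1(0,\tau)$. Then*
$$\int\rho(\xi)\log|F(i\xi)|\,d\xi\ge0,\qquad \int\rho(\xi)\log|F(i\xi)|\,d\xi\ge\log F(0)-\frac{\pi\tau}2.$$

*Proof.* The function $v(x,\xi)=\log(|F(x+i\xi)|^2+\epsilon)$ is smooth and subharmonic. Since $u\ge0$, we have $v(x,\xi)\le v(x,0)$. So $m(x)=\int v\rho\,d\xi$ satisfies
$$m''(x)\ge-\int v_{\xi\xi}\,\rho\,d\xi=\tfrac14\big(2v(x,0)-v(x,2)-v(x,-2)\big)\ge0.$$
This convex function tends to $\log(1+\epsilon)$ at $+\infty$, so it is nonincreasing and $m(0)\ge0$. Letting $\epsilon\downarrow0$ proves the first inequality.

In the right half-plane $|F|\le F(0)$, and $F(1)\ge e^{-\tau}F(0)$. The Poisson–Jensen inequality gives
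$$\int\log\frac{|F(i\xi)|}{F(0)}\,\frac{d\xi}{\pi(1+\xi^2)}\ge-\tau.$$
The integrand is nonpositive and $\rho(\xi)(1+\xi^2)\le1/2$. This proves the second inequality. ∎

## 4. Proof of the main results

### 4.1. The lower bound in Theorem 2.2

Fix $N\ge1$ and write $S=S(N)$. Replace $V_n$ by zero for $n>N$. Let $H_N$ and $\sigma_N$ be the resulting operator and measure, and let $w$ be the density of the absolutely continuous part of $\sigma_N$.

*Step 1: a sum rule.* This is a standard computation of the kind found in [7]. Let $(j_n)_{n\ge0}$ solve the truncated recurrence (3.3), with $j_n=\zeta^n$ for $n\ge N$. Constancy of the Wronskian gives $j_0-j_1=f_N$. Hence
$$(H_N+s^2)j=f_Ne_1\qquad(0<|\zeta|<1).$$
A zero of $f_N$ in the open unit disc therefore produces an eigenvalue $2-\zeta-\zeta^{-1}\ge0$ of $H_N$. Such a zero lies in $(-1,0)$.

For almost every $\xi$, $\pi w(\xi)$ is the limit as $s\to i\xi$ from the right of
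$$\operatorname{Re}\big(s\langle(H_N+s^2)^{-1}e_1,e_1\rangle\big)=\operatorname{Re}(sj_1/f_N).$$
Write $\xi=2\sin(\alpha/2)$ with $|\alpha|<\pi$. Then $\zeta=e^{-i\alpha}$ and $\operatorname{Im}(j_1\bar j_0)=\operatorname{Im}(j_{N+1}\bar j_N)=-\sin\alpha$. Thus
$$w=\frac{\xi\sin\alpha}{\pi|f_N|^2}=w_0\frac{|1-\zeta|^2}{|f_N|^2},\qquad w_0(\xi)=\frac{\sqrt{4-\xi^2}}{2\pi},\qquad w_0\,d\xi=\frac{1+\cos\alpha}{2\pi}\,d\alpha.$$

Factor $f_N=\prod_l(1-\beta_l\zeta)$. By (3.4), $-\sum\beta_l=S-1$. If $|\beta|\le1$, then
$$\int w_0\log|1-\beta\zeta|\,d\xi=-\tfrac12\operatorname{Re}\beta.$$
If $\beta<-1$, this integral equals $\log|\beta|+1/(2|\beta|)$, which is at most $-\beta/2$. Summing over the factors gives
$$\int_{-2}^2w_0\log(w/w_0)\,d\xi\ge-1-(S-1)=-S.$$

We now change the weight from $w_0$ to $\rho$. On $[-2,2]$ we have $0\le\frac\pi2w_0-\rho\le\frac12$. Also $\log w\le w$, $\int w\le1$ and $\int w_0\log w_0\ge-\log4$. Therefore
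$$\int\rho\log w\ge\frac\pi2(-S-\log4)-\frac12.$$
Moreover, $-\int\rho\log\rho=\frac12+\log2$. For $F=1+\tilde u$ as in (3.1), Jensen's inequality for the probability measure $\rho\,d\xi$ now gives
$$\|F\|_{\sigma_N}^2\ge2^{1-\pi}e^{-\pi S/2}\exp\Big(2\int\rho\log|F(i\xi)|\,d\xi\Big).$$
By Lemma 3.3,
$$\|F\|_{\sigma_N}^2\ge2^{1-\pi}e^{-\pi S/2}\max\{1,\,F(0)^2e^{-\pi\tau}\}.\tag{4.1}$$

*Step 2: removing the truncation.* The size of the control is not restricted, and this is why we need the second term in the maximum.

The moments of $\sigma$ and $\sigma_N$ of order less than $N$ agree. By Taylor's formula, their Fourier transforms differ by at most $2(e\Omega\tau/N)^N$ on $[-\tau,\tau]$. The measure $\delta_0+u\,dt$ has mass $F(0)$, so (4.1) gives
$$\big|\|F\|_\sigma^2-\|F\|_{\sigma_N}^2\big|\le2F(0)^2\Big(\frac{e\Omega\tau}N\Big)^N\le2^\pi e^{\pi S/2+\pi\tau}\Big(\frac{e\Omega\tau}N\Big)^N\|F\|_{\sigma_N}^2.$$
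Take $N=\lceil C_0\tau\rceil$. Since $S\le MN$, the factor in front of $\|F\|^2_{\sigma_N}$ is at most $1/2$ once $C_0=C_0(M)$ is large. Then
$$\|F\|_\sigma^2\ge2^{-\pi}e^{-\pi S/2}\ge\tfrac19e^{-\pi S/2}.$$
As $N\le(C_0+1)\tau$, the lower bound follows from (3.1). ∎

### 4.2. The upper bound in Theorem 2.2 and proof of Theorem 2.1

We use the step responses $g_m$ of Lemma A.1, and the filter $k$ with the absolute constants $\gamma,\kappa$ of Lemma A.2.

**Proposition 4.1.** *Let $0<\varepsilon\le1/(4M)$. There is $C=C(\varepsilon,M)$ with the following property. Suppose $S=S(N)\ge1/\varepsilon$, and let $n=\lceil\varepsilon S\rceil$. Then there is a bounded function $u\ge0$, supported in $[0,CN]$, such that*
$$\|\tilde u\|_\sigma\le CS\qquad\text{and}\qquad u\ge\frac12\Big(\frac\kappa{4\varepsilon}\Big)^n\ \text{ on }[11n,12n].$$

*Proof.* Constants $C$ depend only on $\varepsilon$ and $M$. Note that $n\le2\varepsilon S\le S/(2M)\le N/2$. Choose $\theta=\theta(\varepsilon)\in(0,\frac12]$ so that
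$$\tfrac12\gamma\varepsilon\,(3r)^{-2/3}\ge2r^{-1/2}\qquad(0<r\le2\theta).\tag{4.2}$$
Put
$$L=\sqrt{NS},\qquad \eta=\min\Big\{\frac\theta{\sqrt M},\frac{\gamma\varepsilon}4\Big\}\sqrt{\frac SN},\qquad \tau_0=\frac{3N}{\sqrt\theta},\qquad \tau_1=\tau_0+\frac{3L}\eta.$$
Then $\eta\le\theta$, $\gamma n/(2\eta)\ge2L$, and $12n\le6N\le\tau_1\le CN$.

*Step 1: a positive control of infinite duration.* Let $K$ be the $n$-fold convolution of $e^{-\eta t}k(t)$ with itself. Define
$$h=K*\sum_mp_mg_m,\qquad G(s)=\tilde h(s)=\tilde k(s+\eta)^n\,\frac{P_N(\zeta(s))}s.$$
By Lemmas 3.2, A.1 and A.2, we have $h\ge0$ and $\|G\|_\sigma\le6$. We also have $\int_0^nK\ge\kappa^n$, $p_n\ge(4\varepsilon)^{-n}$, and $g_n\ge\frac12$ on $[10n,\infty)$. Hence
$$h\ge\frac12\Big(\frac\kappa{4\varepsilon}\Big)^n\quad\text{on }[11n,12n].\tag{4.3}$$

Extend $h$ by zero to $t<0$, and set
$$h_\infty=\tilde k(\eta)^nP_N(1),\qquad E=h-h_\infty\mathbf 1_{(0,\infty)}.$$
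Then $E\in L^1(\mathbb R)$, because $g_m-1\in L^1(0,\infty)$ and $K$ has a finite first moment. On $i\mathbb R\setminus\{0\}$ we have $\tilde E(s)=G(s)-h_\infty/s$.

*Step 2: bounds on $G$.* Off the cuts, $G$ extends meromorphically to $\operatorname{Re}s>-\eta$ and continuously to $\operatorname{Re}s=-\eta$. Its only pole is at $0$. This pole is simple, with residue $h_\infty$.

Write $s=x+i\xi$ with $|x|\le\eta$, and let $r=\big||\xi|-2\big|$. If $r\ge\theta$, then $|s^2+4|\ge2\theta$. Integrating $\zeta'/\zeta$ horizontally from the imaginary axis gives
$$\max(1,|\zeta|)^{2N}\le e^{\tau_0|x|}.$$
In the strip, $|\zeta|\le C/(1+\xi^2)$. Since $p_m\ge0$, we also have $|P_N(\zeta)|\le P_N(1)|\zeta|\max(1,|\zeta|)^{2N}$. Lemma 3.2(c) at $\zeta=1$ now gives
$$|G(s)|\le\frac{CS\,e^{2L+\tau_0|x|}}{|s|(1+\xi^2)}\qquad(r\ge\theta).\tag{4.4}$$

Near the band edges $\pm2i$ the filter gives a much better bound:
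$$|G(s)|\le2S\,e^{\tau_0|x|}\qquad\text{if }\theta\le r\le2\theta,\ \text{ or if }x=0\text{ and }r\le2\theta.\tag{4.5}$$
To see this, note that $|s|\ge1$ and $|\zeta^{-1}-\zeta|\ge\sqrt r$ in these regions. Choose the sign of the nearer edge.

- If $r\ge\eta$, then $|s+\eta\mp2i|\le3r$. Lemma A.2 and (4.2) give $|\tilde k(s+\eta)|^n\le e^{-2S/\sqrt r}$.
- If $r<\eta$, then $x=0$ and $\operatorname{Re}(s+\eta\mp2i)^{-1}\ge1/(2\eta)$. Lemma A.2 gives $|\tilde k(s+\eta)|^n\le e^{-2L}$.

In both cases Lemma 3.2(c) yields (4.5).

*Step 3: the tail of $E$.* Fix a smooth even function $\psi(\xi)\in[0,1]$ that equals $1$ for $r\le\theta$ and $0$ for $r\ge2\theta$. For $0<|x|\le\eta$, define
$$E_0(t)=\frac1{2\pi}\int\psi(\xi)G(i\xi)e^{i\xi t}d\xi,\qquad I_t(x)=\frac1{2\pi}\int(1-\psi(\xi))\,G(x+i\xi)e^{(x+i\xi)t}d\xi.$$
Since $\psi G=\psi\tilde E+h_\infty\psi/(i\xi)$ and $\psi$ vanishes near $0$, we have $E_0\in L^1$. By (4.5), $|\tilde E_0|\le2S$ on $i\mathbb R$.

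Laplace inversion on lines $\operatorname{Re}s=x\downarrow0$ gives $h(t)=E_0(t)+I_t(0+)$. The pole gives $I_t(0+)-I_t(0-)=h_\infty$. So $E(t)-E_0(t)$ equals $I_t(0-)$ for $t>0$ and $I_t(0+)$ for $t<0$.

The Cauchy–Riemann equations and integration by parts show that
$$I_t'(x)=-\frac i{2\pi}\int\psi'(\xi)G(s)e^{st}d\xi,\qquad I_t''(x)=\frac1{2\pi}\int\psi''(\xi)G(s)e^{st}d\xi.$$
Let $a=|t|-\tau_0>0$. For $xt<0$, (4.5) gives $|I_t'(x)|+|I_t''(x)|\le CSe^{-a|x|}$.

Expand $I_t$ by Taylor's formula from $x=-\eta\operatorname{sign}t$ to $0$, using (4.4) for the initial value. We obtain
$$|E(t)-E_0(t)|\le CS\Big(\eta^{-1}e^{2L-\eta a}+\int_0^\eta xe^{-ax}dx\Big)\le CS\big(\eta^{-1}e^{2L-\eta a}+a^{-2}\big).$$
Integrate over $a\ge3L/\eta$. Since $S\eta^{-2}\le CN\le CL^2$,
$$\int_{|t|\ge\tau_1}|E-E_0|\,dt\le CL^2e^{-L}+CS/N\le C.$$

Let $\chi(t)=\chi_0(t/\tau_1)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The $L^1$ norm of the Fourier transform of $\chi$ does not depend on $\tau_1$. Splitting $E=E_0+(E-E_0)$, we get
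$$\sup_{\xi\in\mathbb R}\Big|\int(1-\chi(t))E(t)e^{-i\xi t}dt\Big|\le CS.\tag{4.6}$$

*Step 4: switching off.* Define
$$u(t)=h_\infty\mathbf 1_{(0,4\tau_1)}(t)+(\chi E)(t)+(\chi E)(4\tau_1-t).$$
This function is bounded, supported in $[0,4\tau_1]$, and symmetric about $2\tau_1$. On $(0,2\tau_1]$ it equals $\chi h+(1-\chi)h_\infty\ge0$. On $(0,\tau_1]$ it equals $h$, so (4.3) gives the required lower bound.

If $\chi$ were replaced by $1$, the transform of $u$ on $i\mathbb R\setminus\{0\}$ would be $G(s)+e^{-4\tau_1s}G(-s)$, whose $\sigma$-norm is at most $12$. By (4.6), $\|\tilde u\|_\sigma\le12+CS$. ∎

*Proof of the upper bound.* We use the two-constants theorem in the following form. There is an absolute $\beta\in(0,1)$ such that, if $Y$ is holomorphic on $|z|\le13$, bounded there by $B\ge1$, and bounded by $\delta$ on $[11,12]$, then $|Y|\le\delta^\beta B$ on $|z|\le1$.

Fix $\varepsilon=\varepsilon(M)\le1/(4M)$ with $(4\varepsilon/\kappa)^\beta e^{13\Omega}\le e^{-1}$. Let $C_1$ be the corresponding constant in Proposition 4.1. Put $N=\lfloor\tau/C_1\rfloor$ and $S=S(N)$. Since $d\le1$, we may assume that $S\ge1/\varepsilon$.

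Take $y$ from Lemma 3.1(c), and $u,n$ from Proposition 4.1. Both $u$ and $y$ are nonnegative on $[0,\tau]$, and $\int uy\le\|\tilde u\|_\sigma\le C_1S$. Hence
$$\int_{11n}^{12n}y\,dt\le\delta:=2C_1S\,(4\varepsilon/\kappa)^n.$$

The function $y$ is entire, with $|y(z)|\le e^{\Omega|z|}$. Apply the two-constants theorem to $Y(z)=\int_{11n}^{nz}y$, with $B=24n\,e^{13\Omega n}$. Cauchy's estimate gives
$$d(\tau)=y(0)=\frac{Y'(0)}n\le24\,\delta^\beta e^{13\Omega n}\le24(2C_1S)^\beta e^{-n}\le Ce^{-\varepsilon S/2}.$$
This completes the proof of Theorem 2.2. ∎

*Proof of Theorem 2.1.* By (2.1), $d(\tau)\to0$ if and only if $\sum V_n=\infty$. Now apply Lemma 3.1(b). ∎

### 4.3. Proof of Theorem 2.3

Here $S(C\tau)=Z\log\tau+O(1)$, so Theorem 2.2 gives $d(\tau)\ge c\,\tau^{-\pi Z/4}$. For the reverse estimate we truncate an outer function, as in [1]. We choose its logarithm to have nonnegative coefficients.

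*Step 1: the mass of $\sigma$ near zero.* Let $r>0$ be small and $J=\lfloor Z/r^2\rfloor$. For $1\le j\le J$, put
$$\ell_j=\min\Big\{\log(1+V_1-r^2),\ \operatorname{arcosh}\Big(1+\frac{V_j-r^2}2\Big)\Big\}.$$
This sequence is nonincreasing. We claim that $\varphi_{j+1}/\varphi_j\ge e^{\ell_j}$ at $s=i\xi$ whenever $|\xi|\le r$. This is clear for $j=1$, and inductively (3.3) gives
$$\varphi_{j+1}/\varphi_j\ge2\cosh\ell_j-e^{-\ell_{j-1}}\ge e^{\ell_j}.$$

Since $\|\varphi_{J+1}\|_\sigma=1$, it follows that $\sigma([-r,r])\le\exp(-2\sum_j\ell_j)$. Fatou's lemma, in the variable $x=jr^2$, gives
$$\liminf_{r\downarrow0}\ r\sum_{j\le J}\ell_j\ge\int_0^Z\sqrt{Z/x-1}\,dx=\frac{\pi Z}2.$$
Consequently,
$$\int e^{2a/|\xi|}\,d\sigma(\xi)<\infty\qquad\text{for }0<a<\pi Z/2.\tag{4.7}$$

*Step 2: a train of impulses.* Fix such an $a$. Since $V_n\to0$, Weyl's theorem shows that $\operatorname{supp}\sigma\setminus[-2,2]$ is countable. So there are $\omega>2$, arbitrarily close to $2$, with no nonzero integer multiple in $\operatorname{supp}\sigma$. Fix one, and put $\Delta=2\pi/\omega$. For $0<\eta<1$, define the finite positive measure
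$$\lambda=\sum_{j\ge1}\Big(\frac{2a\Delta}\pi\int_\eta^1e^{-xj\Delta}\frac{dx}x\Big)\delta_{j\Delta}.$$
Poisson summation gives
$$\operatorname{Re}\tilde\lambda(i\xi)=\frac{2a}\pi\sum_{l\in\mathbb Z}\int_\eta^1\frac{dx}{x^2+(\xi-l\omega)^2}-\frac{2a}\omega\log\frac1\eta.$$
The term $l=0$ contributes at most $a/|\xi|$. The sum of the other terms is bounded on $\operatorname{supp}\sigma$, uniformly in $\eta$. By (4.7),
$$\|e^{\tilde\lambda}\|_\sigma\le C\eta^{2a/\omega}.$$

We have $e^{\tilde\lambda}=1+\tilde\nu$, where $\nu=\sum_{j\ge1}\lambda^{*j}/j!$ is positive. Summing the geometric series gives $\tilde\lambda(-\eta/2)\le4a/(\pi\eta)$. Hence
$$\nu((\tau,\infty))\le\exp\Big(-\frac{\eta\tau}2+\frac{4a}{\pi\eta}\Big).$$
For $\eta=\tau^{-1/2}\log\tau$, this tail decays faster than every power of $\tau$. Using the restriction of $\nu$ to $[0,\tau]$ in (3.1), we obtain $d(\tau)\le\tau^{-a/\omega+o(1)}$. Finally, let $a\uparrow\pi Z/2$ and $\omega\downarrow2$. ∎

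## 5. Application

### 5.1. Decaying and sparse pinning

Theorem 2.2 has the following immediate consequence.

**Corollary 5.1.** *Let $V$ be bounded and nonnegative. Suppose that $S(r)\to\infty$ and $S(2r)=O(S(r))$ as $r\to\infty$. Then $\log(1/d(\tau))\asymp S(\tau)$ as $\tau\to\infty$.*

**Example 5.1.** The corollary gives the following rates.

| Pinning | Order of $\log(1/d(\tau))$ |
|---|---|
| $V_n=n^{-p}$, $0\le p<1$ | $\tau^{1-p}$ |
| $V_n=1/(n\log(n+1))$ | $\log\log\tau$ |
| $V_n=1$ at the squares, $0$ elsewhere | $\sqrt\tau$ |
| $V_n=1$ at the powers of $2$, $0$ elsewhere | $\log\tau$ |

By Theorem 2.1, unit pinning on any infinite set of sites, however sparse, gives approximate controllability with respect to positive controls. Pinning of any strength on finitely many sites does not, and neither does $V_n=n^{-p}$ with $p>1$.

### 5.2. Limits of spectral and real-frequency tests

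By Lemma 3.1(a), every chain (1.1) satisfies Brammer's two conditions: controllability with signed inputs (in the approximate sense) and absence of real eigenvalues. For summable $V$ these conditions are therefore not sufficient.

The test in [3, Theorem 2.1] uses the vectors $D_\mu(I-\Gamma D_\mu)^{-1}Ku$, $u\ge0$. They are the resolvent of the generator applied to the input vectors, so for (1.1) the corresponding vector is $(\mu-\mathcal A)^{-1}b$. For $\mu>0$ it lies in the closure of $\bigcup\mathcal R_\tau$, which is why such a test is sufficient. However, for every real $\mu$ in the resolvent set,
$$\big\langle(\mu-\mathcal A)^{-1}b,\mathcal Ab\big\rangle=\int\frac{\xi^2}{\mu^2+\xi^2}\,d\sigma(\xi)>0.$$
So the nonzero vector $-\mathcal Ab$ lies in the polar cone, even when all real frequencies are used together. The test rejects every chain, including all the controllable ones.

The input operator of (1.1) is bounded, whereas [3] works with trace operators. The next example shows that necessity also fails under the exact hypotheses of [3, Theorem 2.1].

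**Example 5.2.** Consider $z_t=z_x$ in $L^2(0,1)$ with $z(t,1)+z(t,0)=u(t)$. In the notation of [3], $Gf=f(1)$, $\Gamma f=-f(0)$ and $K=1$. The transfer vectors $e^{\mu(x-1)}/(1+e^{-\mu})$ are positive functions, so their common polar cone is nontrivial. Yet the solution starting from zero satisfies
$$z(2,x)=u(1+x)-u(x).$$
Every state is therefore reached exactly with $u\ge0$. The necessity argument in [3] infers the sign of a function from the sign of its Laplace transform, and that inference is not valid.

## 6. Conclusions

For the semi-infinite chain with bounded nonnegative pinning, the divergence of $\sum V_n$ decides approximate controllability by a nonnegative boundary force. The partial sums of the same series bound, from both sides, the accuracy with which a kick can be cancelled in a given time. The exponent $\pi/4$ in the lower bound is attained by $V_n=Z/n$.

Any frequency-domain criterion for positive controls that makes no spectral assumption must reproduce this threshold. The real eigenvalues and the polar cone of the real transfer vectors do not. The exact leading constant in $\log d(\tau)$ for general $V$ is not determined here.

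## Appendix

The first lemma concerns the response of the unpinned chain to a unit step displacement. The monotonicity of Bessel arches used in its proof is classical; see [9].

**Lemma A.1.** *For an integer $m\ge1$, the function*
$$g_m(t)=2m\int_0^{2t}J_{2m}(x)\frac{dx}x$$
*has Laplace transform $\zeta(s)^m/s$. It is bounded and nonnegative, $g_m-1\in L^1(0,\infty)$, and $g_m(t)\ge\frac12$ for $t\ge10m$.*

*Proof.* Put $\nu=2m$ and $J=J_\nu$. We use these standard facts [14]:

- the Laplace transform of $\nu J(2t)/t$ is $\zeta^m$;
- $\nu\int_0^\infty J(x)\,dx/x=1$;
- $|J'|\le1$, and $J'(x)=O(x^{-1/2})$ as $x\to\infty$.

Bessel's equation reads $J/x=-(xJ')'/(x^2-\nu^2)$. For $a>\nu$, integration by parts gives
$$\int_a^\infty J\,\frac{dx}x=\frac{aJ'(a)}{a^2-\nu^2}-\int_a^\infty\frac{2x^2J'(x)}{(x^2-\nu^2)^2}\,dx.$$
This is $O(a^{-3/2})$, and its modulus is at most $4/a$ for $a\ge10\nu$. Taking $a=2t$ proves everything except positivity.

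The function $Y(r)=J(e^r)$ solves $Y''+(e^{2r}-\nu^2)Y=0$, an equation with increasing coefficient. At a zero $r_0$, put $Y_\pm(x)=|Y(r_0\pm x)|$. As long as both are positive, $(Y_+'Y_--Y_+Y_-')'<0$. So $Y_+/Y_-$ decreases from $1$.

Each arch of $Y$ therefore has area at most that of the preceding arch. The first arch, which extends to $-\infty$, is positive. Hence $g_m(t)=\nu\int_{-\infty}^{\log2t}Y\,dr\ge0$. ∎

The second lemma constructs a positive filter with very deep zeros at the band edges. The factor $1+e^{-\pi s/2}$ in its proof is the usual two-impulse input shaper [12].

**Lemma A.2.** *There are $\gamma>0$ and $0\le k\in L^1(0,\infty)$ such that $\kappa:=\int_0^1e^{-t}k(t)\,dt>0$ and, for either sign,*
$$|\tilde k(s)|\le\exp\Big(-\gamma\operatorname{Re}\frac1{s\mp2i}-\frac\gamma2|s\mp2i|^{-2/3}\Big)\qquad(\operatorname{Re}s\ge0,\ s\ne\pm2i).$$
*In particular, $|\tilde k|\le1$ for $\operatorname{Re}s\ge0$.*

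*Proof.* With principal powers, put
$$\Lambda(s)=\sum_\pm\big((s\mp2i)^{-1}+(s\mp2i)^{-2/3}\big),\qquad W(s)=\frac{(1+e^{-\pi s/2})^4}{16(1+s)}.$$
In the right half-plane, every term of $\Lambda$ has nonnegative real part, and $\operatorname{Re}(s\mp2i)^{-2/3}\ge\frac12|s\mp2i|^{-2/3}$. There we also have $|W|\le1$, and $W$ is the Laplace transform of an integrable function $k_0\ge e^{-t}/16$.

Let $0<\gamma\le1$ and $D=(e^{-\gamma\Lambda}-1)W$. This function belongs to the Hardy space $H^2$ of the right half-plane and is real on $(0,\infty)$. So $D=\tilde k_1$ for a real function $k_1$ on $(0,\infty)$.

On the imaginary axis, at distance $r\le1$ from $\pm2i$, the factor $e^{-\gamma\Lambda}-1$ and its first two derivatives are $O(\gamma r^{-1})$, $O(\gamma r^{-2})$ and $O(\gamma r^{-4})$. The function $W$ has zeros of order four at $\pm2i$. At infinity, $\Lambda=O(|s|^{-2/3})$.

It follows that $\xi\mapsto D(i\xi)$ has a Lipschitz derivative. It and its first two derivatives are bounded by $C\gamma(1+|\xi|)^{-5/3}$, with $C$ absolute. Fourier inversion gives
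$$|k_1|\le C'\gamma\,U,\qquad U(t)=(1+t)^{-2}.$$

Set $k=(k_0+k_1)*U$. We have the elementary estimates
$$(e^{-\,\cdot}*U)(t)\ge\frac{1-e^{-t}}{(1+t)^2}\ge\frac t{(1+t)^3},\qquad (U*U)(t)\le2U(t/2)\int_0^{t/2}U\le\frac{8t}{(1+t)^3}.$$
Thus $k(t)\ge(\frac1{16}-8C'\gamma)\,t(1+t)^{-3}$, which is positive for all $t>0$ when $\gamma$ is small. Finally, $\tilde k=e^{-\gamma\Lambda}W\tilde U$ and $|W\tilde U|\le1$, which gives the stated bound. ∎
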